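# The Value of Memory and of Additional Channels in Channel Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller uses one of $n$ independent, identical, two-state continuous time Markov channels. It observes only the channel in use and pays $c$ per switch. Each channel is good a fraction $\gamma$ of the time. For fixed $\gamma$ and $0<c<\gamma^2$, we determine how close the average reward can come to its infinite-channel value as $n\to\infty$. Over all policies the least loss is asymptotic to an explicit multiple of $\big(2(1-\gamma)/(2-\gamma)\big)^n$, and cool-off attains it. Call-gapping, however it is tuned, loses exponentially more. We then find the least loss, including its leading constant, when the rule that times the switches carries a fixed number $M$ of memory states between channels. With randomization, the unrestricted optimum is asymptotically attainable exactly when $M\ge\lfloor\log(1-\gamma)/\log(1-\gamma/2)\rfloor$. Without randomization, $o(n/\log n)$ states do not improve the exponent of call-gapping, while $n$ states suffice.

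## 1 Introduction

Redundancy is a common remedy for a resource whose quality fluctuates. A radio, for example, may be given many channels and leave any channel that turns bad. If it sees only the channel in use, it must search for a replacement, and each attempt has a cost. Occasionally every channel is bad, and the search should then slow down. The benefit of redundancy thus depends on how well the controller recognizes such an *outage*, and so on what it remembers.

Wang, Nazarathy, and Taimre [12] introduced a simple model of this situation, with two policies. *Call-gapping* enforces a minimal time between switches and uses only local information. *Cool-off* enforces a minimal time before a channel is revisited and keeps a timer for each channel. They evaluated both policies for two channels and for an idealized system with infinitely many. For the remaining cases they ran simulations, and found the absolute difference in reward to be small. In this paper we ask how much any policy can improve on these two when there are many channels, and how much memory the improvement needs.

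The closest work on the effect of the number of channels concerns discrete time without switching costs. There, Zhao, Krishnamachari, and Liu [13] showed that the throughput of myopic sensing on positively correlated channels saturates at least geometrically fast. Ahmad et al. [1] proved that policy optimal for such channels. With switching costs, Guha, Munagala, and Shi [5] gave a 2-approximation for a class of restless bandits. These works give neither an exact saturation rate nor bounds under limited memory.

Finite-memory testing and bandit problems were studied by Hellman and Cover [4, 6], who also showed that randomization can save memory [7]. See [3] for a survey. In [4, 6, 7] the unknown hypothesis is fixed, whereas outages come and go and are correlated with the observations that precede them. We borrow three further ideas: the first-come-first-served rearrangement of Kingman [8], probabilistic counting as in Morris [9], and the extremality of the Erlang law due to Aldous and Shepp [2] and O'Cinneide [10].

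We measure a policy by its loss relative to the infinite-channel reward of [12]. The least loss decays geometrically in $n$. Over all policies the base is the harmonic mean of $1$ and $1-\gamma$. For call-gapping it is their geometric mean. A few randomized memory states close the gap, as Table 1 illustrates.

| $\gamma$ | $M=1$ (call-gapping) | $M=2$ | $M=3$ | $M=4$ | All policies |
|---|---|---|---|---|---|
| 0.4 | 0.775 | 0.750 | 0.750 | 0.750 | 0.750 |
| 0.8 | 0.447 | 0.342 | 0.333 | 0.333 | 0.333 |
| 0.95 | 0.224 | 0.136 | 0.106 | 0.095 | 0.095 |

*Table 1: The limiting factor by which one more channel reduces the least loss, from Theorems 2.1 and 2.2.*

Section 2 gives the model and the results. Section 3 proves the lower bound for all policies, Section 4 proves the upper bounds, and Section 5 proves the lower bounds for finite memory. Section 6 concludes.

## 2 Model and Summary of Results

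We use the partial observation model (Case II) of [12]. Fix $\gamma\in(0,1)$ and $c\in(0,\gamma^2)$, and write
$$
q=1-\gamma,\quad \mu=\frac q\gamma,\quad \nu=\frac q{\gamma^2},\quad \beta=1-\frac c{\gamma^2},\quad \varrho=\frac{2q}{1+q},\quad m=n-1 .
$$
Note that $q<\varrho<\sqrt q$.

The channels $X=(X_1,\dots,X_n)$ are independent stationary Markov chains. Each moves from $0$ (bad) to $1$ (good) at rate $1$, and back at rate $\mu$. An outage is a maximal interval on which $X=\mathbf 0$. Outages occupy a fraction $q^n$ of the time, begin at rate $nq^n$, and have exponential lengths with mean $1/n$.

The controller switches channel at times $S_1\le S_2\le\cdots$. *Visit* $k$ runs from $S_k$ to $S_{k+1}$, where $S_0=0$. The state of a channel is seen on arrival, and visits of length zero are allowed. A policy may use all past observations and independent randomness.

Let $I(t)$ be the state of the channel in use and $N(t)$ the number of switches up to time $t$. We assume $\mathbb E N(t)<\infty$. The reward and the *loss* are
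$$
g=\liminf_{t\to\infty}\frac1t\,\mathbb E\Big[\int_0^t I(v)\,dv-cN(t)\Big],\qquad \Delta=1-c\nu-g .
$$
Here $1-c\nu$ is the reward found in [12] for $n=\infty$. Asymptotic notation refers to $n\to\infty$, and policies may depend on $n$.

**Control policies:** Call-gapping and cool-off visit the channels in round-robin order and leave only bad channels. Call-gapping leaves as soon as the channel is bad and the visit has lasted at least $\tau$. Cool-off leaves as soon as the channel is bad and the next channel is unvisited or was left at least $\sigma$ ago.

An *$M$-state policy* begins visit $k$ with a memory $W_k\in\{1,\dots,M\}$, which we also call the memory of switch $k$. A fixed non-anticipating rule decides when to leave and sets $W_{k+1}$. The rule sees only $W_k$, the path of the current channel as a function of time since arrival, and a random seed drawn afresh for the visit. The policy is *deterministic* if the rule ignores the seed.

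The rule sees neither channel labels nor a global clock, as these would be extra memory. The choice of the *next channel* is unrestricted and may use the entire observed history. This only strengthens our lower bounds, since our constructions are all round-robin.

The *ladder policy* with parameters $\varepsilon,\tau$ is the following round-robin $M$-state policy.

- With memory $i<M$ it leaves as soon as the channel is bad. With memory $M$ it follows the call-gapping rule with parameter $\tau$.
- If the channel was good on arrival, the next memory is $1$. Otherwise it is $\min(i+1,M)$ with probability $\varepsilon$, and $i$ with probability $1-\varepsilon$.

For $M=1$ this is call-gapping.

Our first result concerns all policies.

**Theorem 2.1.** *The infimum $\Delta^*(n)$ of the loss over all policies satisfies*
$$
\Delta^*(n)\sim c\,\nu\,\varrho^{\,n-1}.
$$
*Cool-off with any fixed $\sigma>0$ has loss asymptotic to $\Delta^*(n)$.* □

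Our main result gives the price of each memory size.

**Theorem 2.2.** *Fix $M\ge1$. The infimum $\Delta_M(n)$ of the loss over $M$-state policies satisfies*
$$
\Delta_M(n)\sim c\,\nu\,\varrho^{\,n-1}+\Gamma,\qquad
\Gamma=(M+1)\,\mu\,\big(\beta\,c^M\,n^{M-1}\,q^{nM}\big)^{1/(M+1)} .
$$
*This is attained asymptotically by the ladder policy with*
$$
\varepsilon=\frac1\mu\Big(\frac{c\,n^2q^n}{\beta}\Big)^{1/(M+1)},\qquad \tau=\frac\varepsilon n. \tag{1}
$$
□

In particular, optimally tuned call-gapping has loss asymptotic to $2\mu\sqrt{\beta c}\,q^{n/2}$, and no one-state policy is asymptotically better. As the target loss tends to zero, call-gapping needs $2\log\varrho/\log q$ times as many channels as cool-off. This factor lies in $(1,2)$ and tends to $2$ as $\gamma\to1$.

Further, $\Gamma=o(\varrho^n)$ if $q^{M/(M+1)}<\varrho$, that is, if $(1-\gamma/2)^{M+1}<1-\gamma$. Otherwise $\varrho^n=o(\Gamma)$, because equality requires $M\ge2$ and the power of $n$ then decides. This gives the following.

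**Corollary 2.3.** *For fixed $M$, we have $\Delta_M(n)\sim\Delta^*(n)$ if*
$$
M\ge\Big\lfloor\frac{\log(1-\gamma)}{\log(1-\gamma/2)}\Big\rfloor ,
$$
*and $\Delta_M(n)/\Delta^*(n)\to\infty$ otherwise. One state never suffices. One bit suffices exactly when $\gamma<3-\sqrt5\approx0.764$.* □

Randomization is essential here.

**Theorem 2.4.** *Let $M=M(n)=o(n/\log n)$. For large $n$, every deterministic $M$-state policy has*
$$
\Delta\ge n^{-3M}q^{n/2}=q^{n/2}e^{-o(n)} .
$$
*There is a deterministic $n$-state policy with $\Delta\sim\Delta^*(n)$.* □

## 3 Loss Accounting and the Lower Bound for All Policies

Fix $n$ and a policy with finite loss. Choose horizons $t_j\to\infty$ along which the lower limit defining $g$ is attained. Then $\mathbb EN(t_j)/t_j$ is bounded. The *rate* of a quantity is the limit of its expected total up to $t_j$, divided by $t_j$. We pass to a subsequence on which the finitely many rates and time averages used below exist.

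Let $A_k$ be the time since the channel entered at switch $k$ was last left, and let $Z_k$ be its state at that time. On a first visit set $A_k=\infty$ and $Z_k=0$. Put $u_k=e^{-A_k/\gamma}$. Given the earlier observations, the channel is found good with probability
$$
\omega_k=\gamma+(Z_k-\gamma)u_k. \tag{2}
$$
Let $r$ be the rate of switches and $b$ the rate of *bad time*, meaning time spent on a bad channel. Let $s$, $z$ and $w$ be the rates of $\sum u_k$, $\sum Z_k$ and $\sum Z_k(1-u_k)$. Then $z\le s+w$. Also, $z$ is the rate of departures from good channels, since the two counts differ by at most $n$.

**Lemma 3.1.** *We have*
$$
r=\nu-\frac b{\gamma^2}+s+\frac w\gamma,\qquad \Delta=\beta b+cs+\frac{cw}\gamma. \tag{3}
$$
*In particular $b$, $s$, $z$ and $|r-\nu|$ are $O(\Delta)$.*

**Proof:** The observed state is bounded, so its net rate of change is zero. Jumps during visits contribute $b-\mu(1-b)=b/\gamma-\mu$. By (2), switches contribute $\big(\gamma(r-s)+z-w\big)-z$. This gives the first identity. Substituting it into $\Delta=b+c(r-\nu)$ gives the second. □

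Old channels make $u_k$ small, so a policy might keep some channels in reserve. The next lemma shows that, for given switching times, this does not reduce $\sum u_k$.

**Lemma 3.2.** *On every path with at least $l$ switches,*
$$
\sum_{k=1}^{l}u_k\ge\sum_{k=1}^{l-m}e^{-(S_{k+m}-S_k)/\gamma}.
$$

**Proof:** Set $x_k=e^{S_k/\gamma}$ for $k\ge1$. Represent the $m$ initially unvisited channels by $x_{1-m}=\dots=x_0=0$. Then $u_k=x_{p(k)}/x_k$, where $p(k)$ indexes the previous departure from the channel entered, and $p$ is injective. Since $x_k$ is nondecreasing, $\sum_{k=1}^j x_{p(k)}\ge\sum_{k=1}^j x_{k-m}$ for every $j$. Summation by parts against the nonincreasing weights $1/x_k$ gives the claim. □

We use the following representation of the observations. On an enlarged probability space there are independent pairs $(V_k,E_k)$, where $V_k$ is uniform on $[0,1]$ and $E_k$ is an independent exponential with rate $\mu$. Visit $k$ finds a good channel when $V_k\le\omega_k$. In that case the channel is seen to fail after time $E_k$, unless it is left earlier. The pairs with index at least $k$ are independent of the observations preceding arrival $k$, and in particular of $\{S_k\le t\}$. This follows from (2) and lack of memory, on completing each interrupted good period by an independent exponential.

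Put $G_k=E_k\mathbf 1\{V_k\le\gamma\}$ and $P_k=e^{-(G_k+\dots+G_{k+m-1})/\gamma}$. Since $\mathbb Ee^{-\theta G_k/\gamma}=q(1+\theta)/(q+\theta)$,
$$
\mathbb EP_k=\varrho^m,\qquad \mathbb EP_k^2=\varrho_2^{\,m},\qquad\text{where }\ \varrho_2=\frac{3q}{2+q}<\varrho .
$$

**Proof of the lower bound in Theorem 2.1:** Let $B_j$ be the bad time of visit $j$, and $R_j$ the number of jumps from $0$ to $1$ seen during it. The rate of $\sum R_j$ is $b$. If $R_j=Z_j=0$, then $\omega_j\le\gamma$ and the visit lasts at most $G_j+B_j$. Hence, with $\eta=n^{-2}$,
$$
e^{-(S_{k+m}-S_k)/\gamma}\ \ge\ \min(P_k,\eta)-\eta\sum_{j=k}^{k+m-1}\Big(\frac{B_j}\gamma+R_j+Z_j\Big).
$$
Indeed, the right side is nonpositive if some $R_j+Z_j\ge1$, and otherwise we use $e^{-x}\ge1-x$.

Now $\min(P_k,\eta)\ge P_k-P_k^2/\eta$, and $P_k$ is independent of $\{S_k\le t\}$. Summing over $k$ and applying Lemmas 3.2 and 3.1,
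$$
s\ge r\big(\varrho^m-n^2\varrho_2^{\,m}\big)-\frac1n\Big(\frac b\gamma+b+z\Big)=(1-o(1))\,\nu\varrho^m-o(\Delta).
$$
The bound follows from $\Delta\ge cs$. □

## 4 Round-Robin Analysis

In this section policies are round-robin and leave only bad channels, so $z=w=0$. Between two jumps of $X$, outside an outage, such a policy makes at most $m$ switches. Its loss is therefore finite whenever the expected number of switches per outage is bounded for the given $n$. Let $r^\circ$ be the rate of switches made during outages.

**Lemma 4.1.** *A given interval of length $O(\log n)$ contains $m$ or more switches with probability at most $q^ne^{o(n)}$, uniformly over these policies.*

**Proof:** Divide the interval into $D=O(\sqrt n\log n)$ cells of length at most $n^{-1/2}$. The first $m$ switches leave $m$ distinct channels in cyclic order. The first channel and the number of switches per cell determine the cell in which each channel is left. So there are at most $n^{D+1}$ such assignments.

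For a fixed assignment, each of the $m$ channels must be bad at some time in its cell. These events are independent, and each has probability at most $q+\gamma\mu n^{-1/2}=q(1+n^{-1/2})$. A union bound gives $n^{D+1}q^me^{\sqrt n}$. □

**Lemma 4.2.** *Uniformly over these policies with finite loss,*
$$
\Delta\le\beta b+(1+o(1))\,c\,(r^\circ+\nu\varrho^m).
$$

**Proof:** Here $A_{k+m}=S_{k+m}-S_k$ for $k\ge1$, and $u_1=\dots=u_m=0$. Call switch $j$ *early* if $A_j<2\gamma\log n$. If it is not early, then $\omega_j\ge\gamma(1-n^{-2})$.

Define $P_k'$ like $P_k$, with the indicators $\mathbf 1\{V_j\le\gamma(1-n^{-2})\}$. Then $\mathbb EP_k'\le(\varrho+n^{-2})^m\sim\varrho^m$. Moreover $u_{k+m}\le P_k'$, unless one of the $m$ switches preceding switch $k+m$ is early.

We count the exceptions that occur outside outages. Divide time into unit intervals, and call one *crowded* if it contains an early switch. By Lemma 4.1 this has probability at most $q^ne^{o(n)}$. Every exception lies in a crowded interval or among the first $m$ switches after one.

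A crowded interval with $J$ jumps of $X$ thus accounts for at most $n(J+2)$ exceptions outside outages. The variable $J$ is dominated by a Poisson variable of mean $n/\gamma$. Splitting according to whether $J\le n^2$ shows that these exceptions have rate at most $q^ne^{o(n)}=o(\varrho^m)$. Therefore
$$
s\le r^\circ+(1+o(1))\,r\varrho^m+o(\varrho^m).
$$
Now use $r\le\nu+s$ and $\Delta=\beta b+cs$ from (3). □

**Proof of the upper bound in Theorem 2.1:** If cool-off is waiting on a bad channel at time $t$, then it made $m$ switches in $(t-\sigma,t]$. So $b\le q^ne^{o(n)}$ by Lemma 4.1. An outage of length $\ell$ contains at most $n(1+\ell/\sigma)$ switches, so $r^\circ=O(n^2q^n)$. Apply Lemma 4.2. □

For a finite-state policy, let $r_i$ be the rate of switches with memory $i$. Let $r_{i,x}$ be the rate of those that find the channel in state $x$. Since $|\omega_k-\gamma|\le u_k$, every finite-state policy, round-robin or not, satisfies
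$$
|r_{i,1}-\gamma r_i|=|r_{i,0}-qr_i|\le s. \tag{4}
$$
We also record that, for $\varepsilon$ as in (1),
$$
\frac{\Gamma}{M+1}=\frac{\beta\mu^{M+1}\varepsilon^M}{n}=\frac{c\,nq^n}{\varepsilon}. \tag{5}
$$

**Proof of the upper bound in Theorem 2.2:** Consider the visits of the ladder policy that end in a given outage. One began before the outage. The others begin on bad channels and do not reset the memory. On average at most $(M-1)/\varepsilon$ of them have memory below $M$, and at most $1/(n\tau)=1/\varepsilon$ have memory $M$. So $r^\circ\le nq^n(1+M/\varepsilon)$.

Every visit that begins on a good channel contains a failure, so $r_{1,1}\le\mu$. Every stay of the memory in state $i+1$ contains at most one good arrival, so $r_{i+1,1}\le\varepsilon r_{i,0}$. By (4), $r_{i,0}=\mu r_{i,1}+O(s)$. By induction, both $r_{M,0}$ and $\mu r_{M,1}$ are at most $\mu^{M+1}\varepsilon^{M-1}+O(s)$.

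Bad time accrues only in the first $\tau$ time units of a visit with memory $M$. After a good arrival, it accrues with probability at most $\mu\tau$. Hence
$$
b\le\tau r_{M,0}+\mu\tau^2r_{M,1}\le(1+o(1))\,\mu^{M+1}\varepsilon^M/n+o(\Delta).
$$
Lemma 4.2 and (5) give $\Delta\le(1+o(1))(\Gamma+c\nu\varrho^m)$. □

**Proof of the upper bound in Theorem 2.4:** Take the ladder policy with $M=n$ and $\varepsilon=\tau=1$, but reset the memory to $1$ after every visit with memory $n$. Except at time $0$, such a visit follows departures from all $n$ channels at one instant. It therefore begins in an outage, and so $b\le r^\circ$. An outage of length $\ell$ contains at most $n(\ell+2)$ switches, so $r^\circ=O(n^2q^n)$. Apply Lemma 4.2. □

## 5 Lower Bounds for Finite Memory

We now allow any finite-state policy with finite loss, with any choice of destinations. The main difficulty is that past observations are correlated with an approaching outage. We show that a policy with small loss cannot exploit this, so that it enters most outages with a frequently used memory state. A rule that stops searching quickly from that state must then also stop too often when there is no outage. Constants in the next two subsections do not depend on $M$.

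### The Memory During an Outage

Let $\mathbb P_{i,x}$ be the law of a visit begun with memory $i$ on a channel in state $x$. Run the rule with memory $i$ on a path that stays bad forever, and let $D_i\in[0,\infty]$ be the length of the visit. Define
$$
K(i,j)=\mathbb E\big[e^{-nD_i};\ \text{next memory is }j\big],\qquad d_i=1-\sum_jK(i,j)=\mathbb E\big[1-e^{-nD_i}\big].
$$
During an outage the memory is a Markov chain with kernel $K$, killed when the outage ends. Let $L$ be its number of steps, including the step on which it is killed, and let $H_i=\mathbb E_iL$. Thus $H_i$ is the mean number of switches left in an outage, counted from and including a switch with memory $i$.

Since $e^{-nD_i}\le e^{-D_i}$,
$$
\mathbb P_{i,0}(\text{next memory is }j)\ge K(i,j). \tag{6}
$$
The bad time $B$ of a visit satisfies $\mathbb P_{i,0}(B>v)\ge e^{-v}\mathbb P(D_i>v)$. Also $\min(B,1)\ge\int_0^Be^{-mv}dv$. Hence $\mathbb E_{i,0}\min(B,1)\ge d_i/n$, and
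$$
b\ \ge\ \sum_{i,x}r_{i,x}\,\mathbb E_{i,x}\min(B,1)\ \ge\ \frac1n\sum_ir_{i,0}\,d_i. \tag{7}
$$

Fix a nonempty set $\mathcal A$ of memory states, and put $\delta=n^{-3/2}$. Call a visit *ordinary* if it has bad time at most $\delta$, ends on a bad channel, and sets the next memory in $\mathcal A$. Write
$$
p_x=\max_{i\in\mathcal A}\mathbb P_{i,x}(\text{not ordinary}),\qquad \bar r=\sum_{i\notin\mathcal A}r_i,\qquad y=\min_{i\in\mathcal A}r_i .
$$
Visits that are not ordinary have rate at most $b/\delta+z+\bar r$. If $y\ge n\Delta$ and $n$ is large, (4) shows that $r_{i,0}$ and $r_{i,1}$ are at least a constant times $y$ for $i\in\mathcal A$. In that case, using (6) and (7), for all $i\in\mathcal A$,
$$
p_0,\,p_1=O\Big(\frac{\bar r+n^{3/2}\Delta}{y}\Big),\qquad d_i=O\Big(\frac{n\Delta}y\Big),\qquad\sum_{j\notin\mathcal A}K(i,j)=O\Big(\frac{\bar r}y\Big). \tag{8}
$$

### Outages Are Not Anticipated

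**Lemma 5.1.** *Consider a sequence of finite-state policies and sets $\mathcal A$ such that*
$$
n^4(\Delta+\bar r+p_0+p_1)\to0\qquad\text{and}\qquad p_0\Delta=o(n^2q^n).
$$
*Then*
$$
s\ge(1-o(1))\,nq^n\min_{i\in\mathcal A}H_i-O(n^2q^n).
$$

**Proof:** We begin with two estimates. The switches in any interval of length $\ell$ satisfy
$$
\sum_k(1-u_k)\le n(1+\ell/\gamma). \tag{9}
$$
Indeed, the first entry to each channel contributes at most $1$. Later entries contribute at most $A_k/\gamma$, and the corresponding absences from that channel are disjoint subintervals.

Let $T=\gamma\log n$ and $O_t=\{X(t)=\mathbf 0\}$. For every $\mathbf x\ne\mathbf 0$,
$$
\int_0^{3T}\mathbb P(O_v\mid X(0)=\mathbf x)\,dv\le\int_0^{3T}q(1-e^{-v/\gamma})(q+\gamma e^{-v/\gamma})^{n-1}dv=O(n^{-2}). \tag{10}
$$
Here the integrand is $O(ve^{-anv})$ on $[0,1]$ for some $a>0$, and is exponentially small in $n$ on $[1,3T]$.

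On $O_t$, let $t^\circ$ be the start of the current outage. We show that each of the following events has conditional probability $1-o(1)$ given $O_t$, on average over $t$.

- **(a)** $\delta<t-t^\circ<T$, and no other outage meets $(t-2T,t]$.
- **(b)** There is a switch in $(t-2T,t-T]$, and the first one has memory in $\mathcal A$.
- **(c)** All visits begun in $(t-2T,t^\circ)$ are ordinary.

*Event (a).* By reversibility, given $O_t$ the past of $X$ read backwards is a copy of $X$ started at $\mathbf 0$. Its first holding time is exponential with rate $n$, which gives the first condition. A return to $\mathbf 0$ within a further time $2T$ contributes at least $(1-e^{-nT})/n$ on average to the occupation time in (10). So a return has probability $O(1/n)$.

Reversibility also shows that the number $J$ of jumps of $X$ in $(t-2T,t]$ satisfies $\mathbb E[J\mid O_t]\le2nT/\gamma$.

*Event (b).* With probability $1-o(1)$, the channel in use at time $t-2T$ is bad for at least $qT/2$ of the next $T$ time units. By Markov's inequality, the time-averaged probability of no switch in $(t-2T,t-T]$ is at most $o(1)+2b/q$. That of a switch with memory outside $\mathcal A$ is at most $T\bar r$.

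These events are determined by time $t-T$. Given the past at that time, $O_t$ has probability at most $(q+\gamma/n)^n=O(q^n)$. So conditioning on $O_t$ multiplies their probabilities by $O(1)$.

*Event (c).* Let $C_k$ be the event that $t-2T<S_k\le t-\delta$, $X(S_k)\ne\mathbf 0$, $W_k\in\mathcal A$, and all earlier visits begun after $t-2T$ were ordinary. If (a) and (b) hold and (c) fails, then $C_k$ holds for the first visit $k$ in the window that is not ordinary.

Let $\mathcal F_k$ contain all channel paths up to $S_k$ and all randomness used up to and including switch $k$. Then $C_k\in\mathcal F_k$. Given $\mathcal F_k$, visit $k$ is independent of the other $n-1$ channels. So on $C_k$, if the entered channel is in state $x$,
$$
\mathbb P(O_t,\ \text{visit }k\text{ not ordinary}\mid\mathcal F_k)\le\frac{p_x\,\mathbb P(O_t\mid\mathcal F_k)}{p_{x0}(t-S_k)},
$$
where $p_{x0}(v)$ is the probability that a channel moves from $x$ to $0$ in time $v$. The denominator is at least $q$ if $x=0$, and at least $q(1-e^{-\delta/\gamma})$ if $x=1$.

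An ordinary visit with $x=1$ contains a jump of $X$. So at most $J+1$ indices $k$ satisfy both $C_k$ and $x=1$. Summing over $k$, the probability that $O_t$, (a) and (b) hold while (c) fails is at most
$$
\frac{p_0}q\,\mathbb E\Big[\mathbf 1_{O_t}\sum_k\mathbf 1_{C_k}\Big]+O\big(p_1n^{5/2}Tq^n\big). \tag{11}
$$

In the expectation write $1=(1-u_k)+u_k$. By (9), the terms $1-u_k$ contribute $O(nTq^n)$. For the terms $u_k$, condition on $\mathcal F_k$ and integrate over $t\in(S_k,S_k+2T)$. Since $X(S_k)\ne\mathbf 0$, (10) shows that their time average is $O(s/n^2)$. By the hypotheses, the time average of (11) is $o(q^n)$. This settles (c).

When (a), (b) and (c) hold, the last visit begun before $t^\circ$ is ordinary. It therefore ends in $[t^\circ,t^\circ+\delta]$, with a switch whose memory is in $\mathcal A$. Let $\kappa$ be the rate of outages containing a switch with memory in $\mathcal A$. After the first such switch, the outage has mean remaining length $1/n$. These remaining intervals cover a fraction $(1-o(1))q^n$ of all time, so $\kappa\ge(1-o(1))nq^n$.

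By the strong Markov property, switches during outages have rate at least $\kappa\min_{i\in\mathcal A}H_i$. (Truncating $L$ at a constant, and letting the constant grow, removes any effect of the horizon.) Applying (9) to each outage, their sum of $1-u_k$ has rate $O(n^2q^n)$. Subtracting gives the lemma. □

### Randomized Policies

The next inequality follows from O'Cinneide's theorem [10] that the Erlang law is least in the convex order among phase-type laws of given order and mean. We include a short martingale proof in the manner of [2, 10].

**Lemma 5.2.** *If a killed Markov chain on $M$ states, started in state $1$, has lifetime $L$ with finite mean $H_1$, then for $a>0$,*
$$
\mathbb E_1(1+a)^{-L}\ge(1+aH_1/M)^{-M}.
$$

**Proof:** Let $h_1<h_2<\cdots$ be the distinct mean lifetimes of the states reachable from $1$. Give the killed state the value $h_0=0$. Define
$$
\varphi(0)=1,\qquad\varphi(h_j)=\frac{\varphi(h_{j-1})}{1+a(h_j-h_{j-1})},
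$$
and interpolate linearly. The slope on $[h_{j-1},h_j]$ is $-a\varphi(h_j)$, so $\varphi$ is convex.

One step lowers the mean remaining lifetime by $1$ on average. By convexity it multiplies $\varphi$ by at least $1+a$ in expectation. So $(1+a)^{-l}$ times the value of $\varphi$ after $l$ steps, stopped at $L$, is a bounded submartingale. Hence $\mathbb E_1(1+a)^{-L}\ge\varphi(H_1)$. The arithmetic–geometric mean inequality gives $\varphi(H_1)\ge(1+aH_1/M)^{-M}$. □

**Proof of the lower bound in Theorem 2.2:** One of $\Gamma$ and $\varrho^n$ is negligible relative to the other. By Theorem 2.1 it suffices to show that $\Delta\ge(1-o(1))\Gamma$, and we may assume $\Delta\le\Gamma$. Take $\varepsilon$ from (1). It is exponentially small.

*Step 1: a single memory state is used at almost all switches.* Order the states so that $r_1\ge\dots\ge r_M$. Put
$$
y_i=\max(r_i,n\Gamma),\qquad y_{M+1}=n\Gamma,\qquad\theta_i=y_{i+1}/y_i\quad(1\le i\le M).
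$$
Since $r\to\nu$, the value $y_1$ is of order $1$. By (5), the product $\theta_1\cdots\theta_M$ is of order $\varepsilon^M$.

Suppose that $j=j(n)$ satisfies $\theta_j=O(\varepsilon)$, and take $\mathcal A=\{1,\dots,j\}$. Then $\theta_j<1$, so $y=r_j=y_j>n\Delta$. Moreover $\bar r\le My_{j+1}$ and $n\Delta\le y_{j+1}$. By (8), $p_0$ and $p_1$ are $O(\sqrt n\,\varepsilon)$. By (5), $p_0\Delta=O(n^{3/2}q^n)$. So Lemma 5.1 applies.

Also by (8), each step of the chain $K$ from $\mathcal A$ is killed or leaves $\mathcal A$ with probability $O(\theta_j)$. Hence $\min_{i\in\mathcal A}H_i=\Omega(1/\theta_j)$, and the lemma gives $s=\Omega(nq^n/\theta_j)$. But $s\le\Gamma/c=O(nq^n/\varepsilon)$. Therefore $\theta_j=\Omega(\varepsilon)$.

This argument applies to the smallest $\theta_j$, so every $\theta_i$ is $\Omega(\varepsilon)$. In view of their product, every $\theta_i$ is also $O(\varepsilon)$. In particular $r_1\to\nu$, and $r_i>n\Gamma$ for all $i$. Applying the argument again with $\mathcal A=\{1\}$ gives $p_1\to0$, $H_1\to\infty$, and
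$$
s\ge(1-o(1))\,nq^nH_1-O(n^2q^n). \tag{12}
$$
This also shows that $H_1$ is finite.

*Step 2: stopping quickly in outages causes waiting at other times.* Let $f$ be the row vector $(r_{i,0})_i$, and let $e_1$ be the first unit vector. Put $q'=q-1/(cn)$. By (4) and $s\le\Gamma/c<r_i/(cn)$, we have $f_i\ge q'r_i$.

Good arrivals with memory $1$ lead back to memory $1$ at rate at least
$$
\mu':=r_{1,1}(1-p_1)=\gamma\nu+o(1)=\mu+o(1).
$$
By (6), bad arrivals lead to memory $j$ at rate at least $(fK)_j$. Hence $f\ge q'(\mu'e_1+fK)$ componentwise. Iterating this inequality and using (7), with $d$ the column vector $(d_i)_i$,
$$
nb\ \ge\ fd\ \ge\ \mu'\sum_{l\ge1}(q')^l\,e_1K^{l-1}d\ =\ \mu'\,\mathbb E_1\big[(q')^L\big].
$$

Apply Lemma 5.2 with $a=1/q'-1=1/\mu+o(1)$, and put $x=M/H_1$. Since $x\to0$, we obtain $nb\ge(1-o(1))\mu^{M+1}x^M$. Together with (3) and (12),
$$
\Delta\ge(1-o(1))\Big(\frac{\beta\mu^{M+1}x^M}{n}+M\,\frac{c\,nq^n}{x}\Big)-O(n^2q^n).
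$$
By the arithmetic–geometric mean inequality the bracket is at least $\Gamma$. Finally, $n^2q^n=o(\Gamma)$. □

### Deterministic Policies

**Proof of the lower bound in Theorem 2.4:** Suppose that $\Delta<n^{-3M}q^{n/2}$ along a sequence of $n$. Order the states so that $r_1\ge\dots\ge r_M$, and set $r_{M+1}=0$. For large $n$ we have $M\le n$ and $r_1\ge r/M\ge1/n$.

Let $j$ be the first index with $r_{j+1}\le n^{-6}r_j$, and take $\mathcal A=\{1,\dots,j\}$. Then
$$
y\ge n^{5-6M},\qquad\bar r\le n^{-5}y,\qquad\Delta^2\le n^{-5}yq^n. \tag{13}
$$
Since $M=o(n/\log n)$, the ratio $\Delta/y$ is exponentially small. So (8) gives $p_0,p_1=O(n^{-5})$.

Let $i\in\mathcal A$. Now $D_i$ is a constant, and $1-e^{-nD_i}=O(n\Delta/y)$ by (8). Thus $D_i=O(\Delta/y)$. With probability $e^{-D_i}=1-o(1)$, a visit begun on a bad channel sees no jump and sets a fixed next memory. That memory lies in $\mathcal A$, because $p_0\to0$.

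There are two consequences. First, $p_0\le\max_{i\in\mathcal A}D_i=O(\Delta/y)$. By (13), Lemma 5.1 therefore applies. Second, the chain $K$ never leaves $\mathcal A$ before it is killed, so $\min_{i\in\mathcal A}H_i=\Omega\big(y/(n\Delta)\big)$.

As $y/\Delta$ is exponentially large, the lemma gives $\Delta\ge cs=\Omega(yq^n/\Delta)$. This contradicts the last inequality in (13). □

## 6 Conclusion and Extensions

For fixed $\gamma$ and $0<c<\gamma^2$, no policy improves on the leading term of the loss of cool-off as $n\to\infty$. Call-gapping is best possible, in the same sense, among policies whose timing rule carries no memory between channels. The exponential gap between their losses is therefore the price of that memory. With randomization, a number of states depending only on $\gamma$ removes it.

Both losses tend to zero, so our results are consistent with the small absolute differences reported in [12]. We have not treated the regime in which $\gamma\to0$ with $n\gamma$ fixed, where outages are no longer rare. We also leave open the exact tradeoff for deterministic policies whose number of states lies between orders $n/\log n$ and $n$. A further question is whether similar laws hold for more general restless bandits [11].
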